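# On the Dimension of a Separating Face as Two Convex Polytopes Move Apart

Claude

*Autonomous unpublished manuscript*

**Abstract** Two convex polytopes in $\mathbb R^d$ with nonempty disjoint interiors can be separated by a hyperplane that contains a face, of one of them, of codimension at most $\lceil d/2\rceil$. We ask how this bound improves with distance. For homothetic polytopes of diameter at most $1$ and at distance at least $\delta$, it becomes $\lceil d/(2\lfloor\delta\rfloor+2)\rceil$, which is optimal for every $d$ and $\delta$. Optimal bounds are also obtained for simple homothetic polytopes and, at integer distances, for any two polytopes each covered by a homothet of the other of diameter at most $1$. For polytopes that are merely congruent, no distance guarantees an improvement. A linear programming method for finding the hyperplanes is described.

**Keywords** Separating hyperplanes · Homothetic polytopes · Normal cones · Minimal width · Linear programming

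## 1 Introduction

Convex sets that do not overlap can be separated by a hyperplane. When the sets are polyhedra, one would like the hyperplane to rest on a large face. Wright [10] determined how large a face can be demanded. For full-dimensional polytopes his theorem reads as follows:

*If two convex polytopes in $\mathbb R^d$ have nonempty disjoint interiors, then some separating hyperplane contains a face, of one of them, whose dimension is at least $\lfloor d/2\rfloor$.*

The examples in [10] show that this bound is optimal for polyhedra that touch, and that it remains optimal after they are pulled slightly apart. What happens when they are pulled far apart? A distant polytope looks like a point, and a point outside a polytope is always cut off by a facet, so larger faces ought to become available. In general they do not: two congruent polytopes can be arbitrarily many diameters apart and still admit nothing better than $\lfloor d/2\rfloor$ (Sect. 3.4). For translates and homothets they do, and the rate can be found exactly.

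Throughout, a *polytope* is a convex polytope with nonempty interior, and a *homothet* of $A$ is a set $\mu A+t$ with $\mu>0$. For polytopes $A$ and $B$ with disjoint interiors, a *separating face* is a nonempty face of either one that lies in a hyperplane separating them. Let $\kappa(A,B)$ denote the least codimension of a separating face. Thus $\kappa=1$ means that a facet separates, and Wright's bound is $\kappa\le\lceil d/2\rceil$.

**Theorem 1** *Let $A,B\subset\mathbb R^d$ be homothetic polytopes with disjoint interiors, of diameter at most $1$ and at distance at least $\delta\ge0$. Then*
$$\kappa(A,B)\le\left\lceil\frac{d}{2\lfloor\delta\rfloor+2}\right\rceil .$$
*For every $d$ and $\delta$, equality holds for some pair of translates satisfying these hypotheses.*

The guarantee therefore improves only at whole numbers of diameters. A gap of less than one diameter gains nothing, a gap of one diameter halves the codimension (rounding up), and facets suffice precisely from $\lceil d/2\rceil-1$ diameters onward.

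The theorem extends to polytopes of different shapes, provided that the size of each is measured against the shape of the other. The extension costs exactly one dimension.

**Theorem 2** *Let $r\ge2$ be an integer, and let $A,B\subset\mathbb R^d$ be polytopes at distance at least $r-1$. Suppose that each is contained in a homothet of the other having diameter at most $1$. Then*
$$\kappa(A,B)\le\left\lceil\frac{d+1}{2r}\right\rceil .$$
*For every $d$ and $r$, equality holds for some such pair.*

The jumps at integer distances in Theorem 1 are caused by nonsimple vertices. Without such vertices, fractions of a diameter also count.

**Theorem 3** *If the polytopes in Theorem 1 are simple, then*
$$\kappa(A,B)\le\left\lceil\frac{\lceil d/2\rceil}{1+\delta}\right\rceil .$$
*For every $d$ and $\delta$, equality holds for some such pair of simple translates.*

These results bear on computation. The separating axis test for polytopes in $\mathbb R^3$ examines facet normals and cross products of edges [4], and the cross products are sometimes omitted for speed [9]. Theorem 1 says how far apart two homothets can be while the abbreviated test fails to separate them, namely anything less than one diameter. It also gives the corresponding answer for every dimension and every cutoff on the codimension. Similarly, the minimal width of a polytope in $\mathbb R^3$ may be attained only between two edges [5], and we obtain the exact price of ignoring small faces.

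**Corollary 1** *For every polytope $P\subset\mathbb R^d$ and integer $k\ge1$, some direction exposes a face of codimension at most $k$ and gives $P$ a width of at most $\lceil d/(2k)\rceil$ times its minimal width. The factor is optimal for every $d$ and $k$.*

The upper bounds are proved in Sect. 2, and Sect. 3 gives the examples attaining them. Section 4 shows that, for rational data, hyperplanes meeting the bounds of Theorems 1 and 2 can be found in polynomial time.

## 2 Proof of the Upper Bounds

We use standard facts about normal cones and linear programming [8, 11]. Let $h_A(u)=\max\{u\cdot x\mid x\in A\}$ be the support function of $A$, and let $w_A(u)=h_A(u)+h_A(-u)$ be its width function. The *gap* between $A$ and $B$ in direction $u$ is
$$g(u)=\min_{y\in B}u\cdot y-\max_{x\in A}u\cdot x=-h_A(u)-h_B(-u).$$
Let $a(u)$ be the codimension of the face of $A$ on which $u$ is maximized, and $b(u)$ that of the face of $B$ on which $u$ is minimized. The least codimensions of separating faces of $A$ and of $B$ are
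$$\alpha=\min\{a(u)\mid u\ne0,\ g(u)\ge0\},\qquad \beta=\min\{b(u)\mid u\ne0,\ g(u)\ge0\},$$
and $\kappa=\min\{\alpha,\beta\}$.

Two facts are needed. First, the normal cone $N_A(x)$ at a vertex $x$ of $A$ is pointed, and for $u\in N_A(x)$ the smallest face of $N_A(x)$ containing $u$ has dimension $a(u)$. The second is the following:

(∗) *If a pointed polyhedral cone is cut by $n$ affine equations, then each vertex of the section lies in a face of the cone of dimension at most $n$.*

Indeed, a point in the relative interior of a face of larger dimension is the midpoint of a segment in that face on which all $n$ equations hold.

Fix a homothet $A'$ of $A$ containing $B$, and a homothet $B'$ of $B$ containing $A$. If $A$ and $B$ are homothetic, take $A'=B$ and $B'=A$. Define
$$p(u)=h_{A'}(u)+h_B(-u),\qquad q(u)=h_A(u)+h_{B'}(-u).$$
The two inclusions give
$$w_B\le p\le w_{A'},\qquad w_A\le q\le w_{B'}. \tag{1}$$
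In particular, $p$ and $q$ are positive away from the origin. In the homothetic case, $p=w_B$ and $q=w_A$ are proportional. For $r,s\ge1$, consider the conditions
$$g(u)\ge(r-1)\,p(u),\qquad g(u)\ge(s-1)\,q(u). \tag{2}$$

The proof has two steps. We first move to a direction that exposes large faces of the two polytopes together, without spoiling (2). We then use up the gap by tilting the hyperplane onto a still larger face.

**Lemma 1** *If some $u_0\ne0$ satisfies (2), then some $u\ne0$ satisfies (2) and $a(u)+b(u)\le d+2$. The bound can be lowered to $d+1$ if $A$ and $B$ are homothetic or if $\min\{r,s\}=1$.*

*Proof* Choose a vertex $x$ of $A$ maximizing $u_0$ and a vertex $y$ of $B$ minimizing $u_0$. Homothets have the same normal cones, so $g$, $p$ and $q$ are all linear on the cone $K=N_A(x)\cap(-N_B(y))$. The set
$$\Pi=\{u\in K\mid p(u)=p(u_0),\ q(u)=q(u_0)\}$$
contains $u_0$ and misses the origin. It is bounded because $p>0$ on $K\setminus\{0\}$. Hence it has a vertex $u$ with $g(u)\ge g(u_0)$, and this vertex satisfies (2).

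The map $u\mapsto(u,-u)$ identifies $\Pi$ with a section of the cone $N_A(x)\times N_B(y)$ by $d+2$ equations. The smallest face of this cone containing $(u,-u)$ has dimension $a(u)+b(u)$, so (∗) gives the first assertion.

For homothets, one of the two equations defining $\Pi$ is redundant. If $s=1$, the equation for $q$ can be omitted, since the second condition in (2) then reads $g(u)\ge0$. The case $r=1$ is symmetric. $\square$

**Lemma 2** *Suppose that $u\ne0$ and $g(u)\ge(r-1)p(u)$, where $r$ is a positive integer. Then $\alpha\le\lceil a(u)/r\rceil$. If $A$ is simple, the same holds for every real $r\ge1$.*

*Proof* Let $x$ be a vertex of $A$ maximizing $u$, and let $x'$ be the corresponding vertex of $A'$. Let $N$ be the smallest face of $N_A(x)$ containing $u$, and put $n=\dim N=a(u)$. Define the linear form $\ell(v)=v\cdot(x'-x)$. For $v\in N$ we have
$$\ell(v)=h_{A'}(v)-h_A(v)=g(v)+p(v),\qquad p(v)=\max_{y\in B}v\cdot(x'-y).$$
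In particular, $\ell(u)\ge r\,p(u)>0$.

We claim that $v\ne0$ and $g(v)\ge0$ whenever
$$v\in N,\qquad u-v\in N,\qquad \ell(v)\ge\ell(u)/r. \tag{3}$$
Clearly $v\ne0$. Since $u-v$ is maximized over $A'$ at $x'$, and $B\subseteq A'$, we have $(u-v)\cdot(x'-y)\ge0$ for all $y\in B$. Thus $p(v)\le p(u)$, and
$$g(v)=\ell(v)-p(v)\ge\ell(u)/r-p(u)\ge0 .$$
This proves the claim. It remains to find a solution of (3) in a face of $N$ of dimension at most $\lceil n/r\rceil$.

For integer $r$, consider
$$\Sigma=\{(v_1,\dots,v_r)\in N^r\mid v_1+\dots+v_r=u,\ \ \ell(v_i)=\ell(u)/r\text{ for }i<r\}.$$
This set contains $(u/r,\dots,u/r)$, and it is bounded because $N$ is pointed. Every component of a point of $\Sigma$ satisfies (3), the last one included. Within the linear span of $N^r$, the set $\Sigma$ is cut from $N^r$ by $n+r-1$ equations. At a vertex of $\Sigma$, fact (∗) therefore gives
$$a(v_1)+\dots+a(v_r)\le n+r-1.$$
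Hence some $i$ has $a(v_i)\le\lfloor(n+r-1)/r\rfloor=\lceil n/r\rceil$.

If $A$ is simple, then $N$ is simplicial. Write $u=u_1+\dots+u_n$ with one term on each extreme ray, ordered so that $\ell(u_1)\ge\dots\ge\ell(u_n)$. For $j=\lceil n/r\rceil$, the vector $v=u_1+\dots+u_j$ lies in a face of dimension $j$. It satisfies (3), because $\ell(v)\ge(j/n)\ell(u)$. $\square$

Interchanging $A$ with $B$ and $u$ with $-u$ turns $p$ into $q$. So the second condition in (2) likewise gives $\beta\le\lceil b(u)/s\rceil$. For integers $r$ and $s$, the two conclusions can be written as $r(\alpha-1)\le a(u)-1$ and $s(\beta-1)\le b(u)-1$. Adding these at the direction supplied by Lemma 1, and using (1), we arrive at an affinely invariant statement.

**Theorem 4** *Let $A,B\subset\mathbb R^d$ be polytopes, and let $A'\supseteq B$ and $B'\supseteq A$ be homothets of $A$ and $B$, respectively. Let $r,s$ be positive integers, and suppose that some $u\ne0$ satisfies $g(u)\ge(r-1)w_{A'}(u)$ and $g(u)\ge(s-1)w_{B'}(u)$. Then*
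$$r(\alpha-1)+s(\beta-1)\le d .$$
*If $A$ and $B$ are homothetic, or if $\min\{r,s\}=1$, then the right-hand side can be replaced by $d-1$.*

In the homothetic case nothing is lost by our choice $A'=B$ and $B'=A$, since it only decreases the widths in the hypothesis.

Now suppose that $A$ and $B$ have disjoint interiors and are at distance at least $\delta$. The separation theorem provides a unit vector $u$ with $g(u)\ge\delta$, and the width of a set in direction $u$ is at most its diameter.

For Theorem 1, apply Theorem 4 with $r=s=\lfloor\delta\rfloor+1$. This gives $2r(\kappa-1)\le d-1$, that is, $\kappa\le\lceil d/(2r)\rceil$. For Theorem 2, taking $s=r$ gives $2r(\kappa-1)\le d$, that is, $\kappa\le\lceil(d+1)/(2r)\rceil$. For Theorem 3, Lemma 1 with $r=s=1+\delta$ yields a solution of (2) with $\min\{a(u),b(u)\}\le\lceil d/2\rceil$, and the simple case of Lemma 2 gives the bound.

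For Corollary 1, let $P$ attain its minimal width $w$ in the unit direction $u$, and put $r=\lceil d/(2k)\rceil$. Apply Theorem 4 to $A=P$ and $B=P+rwu$, for which $g(u)=(r-1)w$. We obtain $\kappa\le\lceil d/(2r)\rceil\le k$. Hence there is a unit vector $v$ such that $v$ or $-v$ exposes a face of $P$ of codimension at most $k$, and
$$0\le g(v)=rw\,(u\cdot v)-w_P(v).$$
Thus $w_P(v)\le rw$.

Several earlier results are close to this argument. For $r=s=1$, Lemma 1 is Theorem 2 of [10] for full-dimensional polytopes; Wright notes a similar statement in a report of Klee [6]. The splitting in Lemma 2 is modeled on Dobbins' theorem [2] that every point of an $rk$-dimensional polytope is the barycenter of $r$ points of its $k$-skeleton. That theorem rests on equivariant topology. We need only one good summand, and so a count of equations suffices.

For $k=1$, the factor $(d+1)/2$ in Corollary 1 follows easily from the classical inclusion $-P\subseteq dP$ for a body with centroid at the origin [7]. This agrees with our factor when $d$ is odd. Finally, Brandenberg and König [1] proved a sharp trade-off of the same order for covering: if every $k+1$ points of a compact set lie in a translate of a convex body $C$, where $k\le d$, then the whole set lies in a translate of $(d/k)C$. We know of no earlier work relating the dimension of a separating face to the distance.

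## 3 Examples Attaining the Bounds

Each example is built in a convenient dimension $d_0\le d$, with a distinguished affine coordinate $z$ and a parameter $T>1$. We will have $z\le1$ on $A$ and $z\ge T$ on $B$. The sets whose diameters must be controlled will have $z$-width at most $1$. Two operations then bring the example into the required form.

First, we take the product of both polytopes with a cube $I$ of dimension $d-d_0$. This does not decrease $\kappa$. Indeed, if the gap of the products in a nonzero direction $(u,u')$ is nonnegative, then $g(u)\ge w_I(u')$. Hence $u\ne0$ and $g(u)\ge0$, and the faces exposed in the products have codimensions at least $a(u)$ and $b(u)$. The operation preserves translates, simplicity, and coverings by homothets of ratio at least $1$.

Second, we multiply all coordinates other than $z$ by a small positive factor. This leaves $\kappa$ unchanged and the distance at least $T-1$, while the relevant diameters drop below any prescribed number greater than $1$. After a final rescaling, the diameters are at most $1$ and the distance is at least any prescribed $\delta<T-1$.

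Since $\kappa\ge1$ always, only bounds of at least $2$ require an example.

### 3.1 Translates

Fix positive integers $r$ and $k$, and put $m=rk$. For $i=1,\dots,k$, choose positive weights $\omega_{i0},\dots,\omega_{ir}$ with sum $1$. In the $i$th factor of $\mathbb R^m=(\mathbb R^r)^k$, choose affinely independent points $\xi_{i0},\dots,\xi_{ir}$ with $\sum_j\omega_{ij}\xi_{ij}=0$. The convex hull of all these points is polar to a product of simplices; such products also serve as extremal examples in [3].

In $V=\mathbb R^{m+1}$, let $v_{ij}=(\xi_{ij},1)$ and $o=(0,1)$, and let $\eta$ denote the last coordinate. Let $C$ be the cone generated by the $v_{ij}$. Then $o$ is interior to $C$, and
$$o=\sum_j\omega_{ij}v_{ij}\qquad\text{for each } i. \tag{4}$$

**Lemma 3** *Let $L\subset V\times V$ be an affine subspace that projects onto the first factor, and let $D\subset V$ be a polyhedron. Suppose that $A=L\cap(C\times D)$ and $B\subset L\cap(V\times\operatorname{int}D)$ are full-dimensional polytopes in $L$ with disjoint interiors. Suppose also that, for every $i$ and $j$, there are a point $(c,c')\in B$ and numbers $\theta,\tau$ with*
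$$c\in\theta v_{ij}-\tau o+C,\qquad \theta>\tau\omega_{ij}. \tag{5}$$
*Then every separating face of $A$ has codimension greater than $k$ in $L$.*

*Proof* Suppose that a nonconstant affine function $\varphi$ on $L$ is nonnegative on $A$, is nonpositive on $B$, and vanishes on a nonempty face $G$ of $A$ of codimension at most $k$. By linear programming duality,
$$\varphi(c,c')=e(c)+\psi(c')\quad\text{on }L,$$
where $e$ is linear and nonnegative on $C$, and $\psi$ is affine and nonnegative on $D$. It follows that $e(c)\le0$ for all $(c,c')\in B$. Moreover $e\ne0$, for otherwise $\psi$ would be nonzero, hence positive on $\operatorname{int}D$, and $\varphi$ would be positive on $B$. In particular, $e(o)>0$.

Both terms of $\varphi$ vanish on $G$, so $G$ projects into $C\cap\ker e$. Because $L$ projects onto $V$, the span of $C\cap\ker e$ has codimension at most $k$ in $V$. Thus $e$ vanishes on at least $m+1-k=k(r-1)+1$ of the generators. For some $i$, it therefore vanishes on $r$ of the vectors $v_{i0},\dots,v_{ir}$. If $v_{ij}$ is the remaining one, then (4) gives $\omega_{ij}e(v_{ij})=e(o)>0$. The point in (5) now satisfies
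$$e(c)\ge(\theta-\tau\omega_{ij})\,e(v_{ij})>0,$$
a contradiction. $\square$

In each application of the lemma we take
$$t=(-To,To),\qquad \iota(c,c')=(c',c)+t,\qquad B=\iota(A),\qquad z=\eta(c').$$
The map $\iota$ is an affine involution, and it will preserve $L$. It exchanges $A$ and $B$, so the lemma gives $\kappa(A,B)>k$.

For the first example, let all weights equal $1/(r+1)$, let $1<T<r+1$, and put
$$L=\{(c,c')\mid\eta(c)+\eta(c')=1\},\qquad A=L\cap(C\times C).$$
Here $\dim L=2rk+1$ and $B=A+t$. The coordinate $z$ ranges over $[0,1]$ on $A$ and over $[T,T+1]$ on $B$. Second components of points of $B$ lie in $C+To\subset\operatorname{int}C$. The points $(v_{ij},0)+t$ satisfy (5) with $\theta=1$ and $\tau=T$. Hence $\kappa>k$.

Given $d$ and $\delta$, take $r=\lfloor\delta\rfloor+1$, $k=\lceil d/(2r)\rceil-1$ and $\delta+1<T<r+1$. Then $2rk+1\le d$, and the two operations above yield the equality case of Theorem 1.

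The same example settles Corollary 1. Given $d$ and $k$, we may assume that $r=\lceil d/(2k)\rceil-1$ is positive. Write $c=(\xi,1-z)$ and $c'=(\xi',z)$, so that $(\xi,\xi',z)$ are coordinates on $L$ and $t$ is parallel to the $z$-axis. Let $P$ be the product of $A$ with a cube of dimension $d-2rk-1$.

If $v$ exposes a face of $P$ of codimension at most $k$, then neither $v$ nor $-v$ has nonnegative gap for the pair $P$, $P+t$. This holds for all $T\in(1,r+1)$, so
$$w_P(v)\ge(r+1)|v_z|.$$
Now stretch all coordinates other than $z$ by a factor $M$. This property persists, and the minimal width is at most $1$. The stretched polytope contains a $(d-1)$-ball orthogonal to the $z$-axis with radius proportional to $M$. Unit directions of width at most $r+1$ therefore have $|v_z|\to1$ uniformly as $M\to\infty$. So no factor below $r+1=\lceil d/(2k)\rceil$ is valid.

### 3.2 Polytopes of Different Shapes

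If $2r$ does not divide $d$, the bound in Theorem 2 equals $\lceil d/(2r)\rceil$, and the translates above attain it. Suppose then that $d=2rk$ with $r\ge2$. We must produce a pair with $\kappa>k$. Put
$$\varepsilon=\frac1{15r},\qquad T=r+\frac\varepsilon2 .$$
Choose $\omega_{ij}=1/(r+1)$ for $i\ge2$, and
$$\omega_{1j}=\frac{T+\varepsilon}{rT(1+5\varepsilon)}\quad(1\le j\le r),\qquad \omega_{10}=\frac{\varepsilon(5T-1)}{T(1+5\varepsilon)} .$$
These weights are positive and have the correct sums.

Define a linear form $f$ on the span of $v_{10},\dots,v_{1r}$ by $f(v_{10})=1$ and $f(v_{1j})=-5\varepsilon$ for $j\ge1$. Then (4) gives $f(o)=-\varepsilon/T$. Hence $f$ extends linearly to $V$ with $f(v_{ij})=-\varepsilon/T$ for all $i\ge2$. Let
$$L_\pm=\{(c,c')\mid\eta(c)+\eta(c')=1,\ \ f(c)-f(c')=\pm\varepsilon\},\qquad D=\{c\in C\mid\eta(c)\ge1/3\},$$
and put
$$L=L_+,\qquad A=L_+\cap(C\times D),\qquad B_0=L_-\cap(D\times C).$$

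The forms $\eta$ and $f$ are independent, so $L$ has dimension $2rk=d$ and projects onto $V$. Since $f(o)=-\varepsilon/T$, we have $L_-+t=L_+$. Thus $\iota$ preserves $L$, and $B=\iota(A)=B_0+t$.

On $\{c\in\operatorname{int}C\mid\eta(c)=1/2\}$, the form $f$ takes every value in $(-5\varepsilon/2,\,1/2)$. So $L$ meets $\operatorname{int}C\times\operatorname{int}D$, and $A$ is full-dimensional in $L$. Second components of points of $B$ lie in $C+To\subset\operatorname{int}D$. Also $1/3\le z\le1$ on $A$, and $z\ge T$ on $B$.

To check the covering hypothesis, consider the homothety
$$(c,c')\mapsto\tfrac23(c,c')+\tfrac13(0,v_{11}).$$
It maps $L_-$ onto $L_+$, because $-\tfrac23\varepsilon+\tfrac53\varepsilon=\varepsilon$, and it maps $B_0$ into $A$. Hence $B$ lies in a homothet of $A$ of ratio $3/2$, whose $z$-width is at most $1$. Applying $\iota$ gives the same statement with $A$ and $B$ exchanged.

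It remains to verify (5), which we do with $\tau=T$. It suffices to find, for each generator, a point of $B_0$ whose first component lies in $\theta v_{ij}+C$ with $\theta>T\omega_{ij}$.

For $v_{1j}$ with $j\ge1$, the point $(\theta v_{1j}+(1-\theta)v_{10},\,0)$ belongs to $B_0$ when $\theta=(1+\varepsilon)/(1+5\varepsilon)$. Since $r\ge2$,
$$T\omega_{1j}=\frac{1+3\varepsilon/(2r)}{1+5\varepsilon}<\theta .$$

For any other generator $v$, take the point $(\theta v,(1-\theta)v_{10})$ with $\theta=(1-\varepsilon)/(1+f(v))$, which lies in $L_-$. If $v=v_{10}$, then
$$\theta=\frac{1-\varepsilon}2\ge\frac{29}{60}>\frac13+\frac52\varepsilon^2=5T\varepsilon>T\omega_{10}.$$
If $v=v_{ij}$ with $i\ge2$, then
$$1>\theta>1-\varepsilon>\frac T{r+1}=T\omega_{ij}.$$
In both cases $1/3<\theta<1$, so the point belongs to $B_0$.

Lemma 3 now gives $\kappa>k$. Since $T-1>r-1$, rescaling yields the equality case of Theorem 2.

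At a noninteger distance $\delta>1$, put $r=\lfloor\delta\rfloor+1$. Under the covering hypothesis of Theorem 2, the largest possible value of $\kappa$ then lies between $\lceil d/(2r)\rceil$ and $\lceil(d+1)/(2r)\rceil$. These numbers agree unless $2r$ divides $d$. In that remaining case we have not determined the exact distance at which the value drops.

### 3.3 Simple Polytopes

Let $n=\lceil d/2\rceil$, and let $A=\{x\in\mathbb R^{2n}\mid x\ge0,\ \sum_i x_i=1\}$, a simplex of dimension $2n-1$. Put $B=A+t$, where the first $n$ entries of $t$ equal $-T/n$ and the last $n$ equal $T/n$. Let $z$ be the sum of the last $n$ coordinates. It ranges over $[0,1]$ on $A$ and over $[T,T+1]$ on $B$.

A hyperplane meeting $A$ exactly in a face of codimension $j$ is the zero set of a function $\varphi(x)=\sum_{i\in J}e_ix_i$, with $|J|=j$ and all $e_i>0$. Let $e_l$ be the largest coefficient. At the $l$th vertex of $B$ we have $\varphi\ge e_l(1-jT/n)$, so separation requires $j\ge n/T$. The same argument applies to faces of $B$. Hence $\kappa\ge\lceil n/T\rceil$, and this equals $\lceil n/(1+\delta)\rceil$ when $T$ is slightly larger than $1+\delta$. The two operations now give the equality case of Theorem 3.

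### 3.4 Congruent Polytopes

Finally, we show that for every $d$ and $\delta$ there are congruent polytopes of diameter at most $1$, at distance at least $\delta$, with $\kappa=\lceil d/2\rceil$. Thus the covering hypothesis in Theorem 2 cannot be replaced by a bound on the diameters of $A$ and $B$ themselves.

We may assume that $d\ge3$. In the setting of Sect. 3.1, take $r=1$, $k=\lceil d/2\rceil-1$, all weights equal to $1/2$, and $L=\{\eta(c)+\eta(c')=1\}$. For any $T>\delta+1$, let $D\supseteq C$ be the cone generated by the vectors $Tv_{ij}-(T-1)o$. Put $A=L\cap(C\times D)$ and $B=\iota(A)$.

Second components of points of $B$ lie in $C+To\subset\operatorname{int}D$. For each $i$ and $j$, the polytope $B$ contains a point with first component $Tv_{ij}-(2T-1)o$. Since $T>(2T-1)/2$, condition (5) holds, and $\kappa>k$. By Wright's bound, $\kappa=\lceil d/2\rceil$.

In the coordinates $(\xi,\xi',z)$, the map $\iota$ is the isometry $(\xi,\xi',z)\mapsto(\xi',\xi,T+1-z)$. Both polytopes have $z$-width $1$, and they remain congruent under the two operations.

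## 4 Calculating the Separating Hyperplanes

Suppose that the polytopes are given by rational systems
$$A=\{x\mid\mathbf A^Tx\le\mathbf a\},\qquad B=\{x\mid\mathbf B^Tx\le\mathbf b\},$$
and that the hypothesis of Theorem 4 holds for given integers $r$ and $s$. We show how to find, in polynomial time, separating faces of $A$ and $B$ whose codimensions satisfy the inequality of that theorem in place of $\alpha$ and $\beta$. The general facts used about linear programming are in [8].

### 4.1 An Initial Direction

The inclusion $B\subseteq\mu A+t$ holds exactly when $h_B(\mathbf A_j)\le\mu\mathbf a_j+\mathbf A_j\cdot t$ for every column $\mathbf A_j$. So the smallest covering homothets $A'=\mu A+t$ and $B'=\nu B+t'$ can be found by linear programming, and they also satisfy the hypothesis. For homothetic polytopes they are $B$ and $A$.

Choose rational interior points $x_0\in A$ and $y_0\in B$. Every $u\ne0$ with $g(u)\ge0$ has $u\cdot(y_0-x_0)>0$. Consider the following linear system in $(u,\mathbf y,\mathbf z)$:
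$$\begin{gathered}
\mathbf A\mathbf y=u,\qquad \mathbf B\mathbf z=-u,\qquad \mathbf y\ge0,\qquad\mathbf z\ge0,\qquad u\cdot(y_0-x_0)=1,\\
(1+(r-1)\mu)\,\mathbf a\cdot\mathbf y+r\,\mathbf b\cdot\mathbf z+(r-1)\,t\cdot u\le0,\\
s\,\mathbf a\cdot\mathbf y+(1+(s-1)\nu)\,\mathbf b\cdot\mathbf z-(s-1)\,t'\cdot u\le0 .
\end{gathered}$$
By duality, the least values of $\mathbf a\cdot\mathbf y$ and $\mathbf b\cdot\mathbf z$ for a fixed $u$ are $h_A(u)$ and $h_B(-u)$. The $u$-components of the solutions are therefore exactly the normalized solutions of (2). Solving the system gives $u_0$.

### 4.2 Tilting the Hyperplanes

The vertices $x$ and $y$ in Lemma 1 are found by linear programming, and their normal cones are generated by the active columns of $\mathbf A$ and $\mathbf B$. Thus $\Pi$ is the projection of an explicitly given polyhedron. Maximizing first $g$ and then each coordinate of $u$ in turn produces the required vertex of $\Pi$. Each stage restricts to a face of the lifted polyhedron, so all optimal values have polynomial size.

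In Lemma 2 we may replace $r$ by $\min\{r,d\}$, since the conclusion is a facet in either case once $r\ge d$. The cone $N$ is generated by the columns that are active on the whole face exposed by $u$, and these columns can be identified by linear programming. Hence $\Sigma$ is also the projection of an explicit polyhedron of polynomial size, and a vertex $(v_1,\dots,v_r)$ is found in the same way.

We compute the dimensions of the faces exposed by the $v_i$ and choose a vector $v_i$ exposing the largest. The hyperplane $\{x\mid v_i\cdot x=h_A(v_i)\}$ then separates $A$ from $B$, and it contains a face of $A$ of codimension at most $\lceil a(u)/r\rceil$. Repeating this last step with the polytopes interchanged gives the hyperplane for $B$.

## References

1. Brandenberg, R., König, S.: No dimension-independent core-sets for containment under homothetics. Discrete Comput. Geom. **49**, 3–21 (2013)
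2. Dobbins, M.G.: A point in a $nd$-polytope is the barycenter of $n$ points in its $d$-faces. Invent. Math. **199**, 287–292 (2015)
3. Dobbins, M.G., Frick, F.: Barycenters of points in polytope skeleta. arXiv:1809.01613 (2018)
4. Gottschalk, S., Lin, M.C., Manocha, D.: OBBTree: a hierarchical structure for rapid interference detection. In: Proceedings of SIGGRAPH 1996, pp. 171–180 (1996)
5. Houle, M.E., Toussaint, G.T.: Computing the width of a set. IEEE Trans. Pattern Anal. Mach. Intell. **10**, 761–765 (1988)
6. Klee, V.: Separation and support properties of convex sets—a survey. Mathematical Note No. 599, Boeing Scientific Research Laboratories (1969)
7. Schneider, R.: Convex Bodies: The Brunn–Minkowski Theory, 2nd edn. Cambridge University Press, Cambridge (2014)
8. Schrijver, A.: Theory of Linear and Integer Programming. Wiley, Chichester (1986)
9. van den Bergen, G.: Efficient collision detection of complex deformable models using AABB trees. J. Graph. Tools **2**(4), 1–13 (1997)
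10. Wright, S.E.: On the dimension of a face exposed by proper separation of convex polyhedra. Discrete Comput. Geom. **43**, 467–476 (2010)
11. Ziegler, G.M.: Lectures on Polytopes. Springer, New York (1995)
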